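# Necessary and Sufficient Conditions for Exact Optimization Reformulations of the Extended Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Solodov's bound constrained and unconstrained reformulations of the extended linear complementarity problem (XLCP). A reformulation is called exact if all its stationary points are solutions, for every translate of the underlying polyhedron that makes the problem feasible. For each of the eight reformulations we give a sign condition that is necessary and sufficient for exactness. The bound constrained Fischer-Burmeister reformulation is exact if and only if every feasible translate has a nonempty contractible solution set. When this fails, no continuously differentiable nondecreasing complementarity function can restore exactness on the nonnegative orthant. For the classical linear complementarity problem, the conditions describe precisely the $P$-, row sufficient, $P_0\cap Q_0$- and $P_0$-matrices.

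**Keywords:** complementarity problems, optimization reformulations, stationary points, matrix classes

## 1. Introduction

Let $M$ and $N$ be real $m\times n$ matrices, and let $\mathcal P=\{u\in\Re^m\mid Gu\ge g\}$ be a nonempty polyhedron, with $g\in\Re^k$. For $q\in\Re^m$, the extended linear complementarity problem of Mangasarian and Pang [15] over the set $\mathcal P+q$ asks for $z=(x,y)\in\Re^{2n}$ with

$$Mx-Ny\in\mathcal P+q,\quad x\ge0,\quad y\ge0,\quad \langle x,y\rangle=0. \tag{1}$$

Put $L=[M,\,-N]$, $A=GL$ and $\Gamma=\{z\ge0\mid\langle x,y\rangle=0\}$. The feasible set and the solution set of (1) are

$$X(q)=\{z\ge0\mid Az\ge g+Gq\},\qquad S(q)=X(q)\cap\Gamma .$$

One way to solve (1) is through the bilinear program (BLP) of minimizing $\langle x,y\rangle$ over $X(q)$. To simplify the constraints, Solodov [18] introduced the function

$$f_q(z):=\tfrac12\|(g+Gq-Az)_+\|^2+\psi(z)$$

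and the problems

$$\text{minimize } f_q(z)\ \text{ subject to } z\ge0, \tag{2}$$

$$\text{minimize } f_q(z)\ \text{ over } z\in\Re^{2n}. \tag{3}$$

His choices of the complementarity function $\psi$ are, with $\alpha>1$,

$$\psi_1=\tfrac12\langle x,y\rangle^2,\qquad \psi_2=\tfrac12\sum_i x_i^2y_i^2,\qquad \psi_3=\langle x,y\rangle,$$

$$\psi_4=\tfrac12\sum_i\Big(\sqrt{x_i^2+y_i^2}-x_i-y_i\Big)^2,$$

$$\psi_5=\langle x,y\rangle+\tfrac1{2\alpha}\big(\|(x-\alpha y)_+\|^2-\|x\|^2+\|(y-\alpha x)_+\|^2-\|y\|^2\big),$$

$$\psi_6=\langle x,y\rangle+\tfrac1{2\alpha}\big(\|(x-\alpha y)_+\|^2-\|x\|^2\big).$$

All six are used in (2). The Fischer-Burmeister function $\psi_4$ [9] and the implicit Lagrangian $\psi_5$ [16] are also used in (3).

We say that a reformulation is *exact at $q$* if all its Karush-Kuhn-Tucker (KKT) points lie in $S(q)$. It is *exact* if it is exact at every $q$ with $X(q)\ne\emptyset$.

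The BLP is exact when $MN^\top$ is copositive on $(0^+\mathcal P)^*$, the dual of the recession cone of $\mathcal P$ [15], and more generally under Gowda's X-row-sufficiency [11]. Depending on the reformulation, Theorems 2 and 3 of [18] prove exactness at a feasible $q$ under one of four assumptions:

- copositivity of $MN^\top$ on $(0^+\mathcal P)^*$;
- strict copositivity on this cone;
- $M^\top v\le0\le N^\top v$ for all $v$ in this cone;
- $0\in\mathcal P+q$.

Sufficient conditions for related bound constrained problems appear in Andreani and Martínez [2] and in [8, 10]. For nonlinear complementarity problems, regularity conditions at a given stationary point decide whether that point is a solution [5, 6, 17]. Our sufficiency proofs use sign arguments of the same kind as those papers.

Our aim is to determine, from the data alone, precisely when each reformulation is exact. The model is the theorem of Cottle, Pang and Venkateswaran [4], which characterizes row sufficient matrices through the quadratic program of the linear complementarity problem (LCP).

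For $w=(a,b)\in\Re^{2n}$, let $w_i=(a_i,b_i)\in\Re^2$ denote its $i$th *pair*. All vector inequalities, including strict ones, are componentwise. Thus $w\not\le0$ means that $w$ has a positive entry. Define

$$\begin{aligned}
\Sigma_1&=\{w\not\le0\mid a_ib_i\ge0\text{ for all }i\},\\
\Sigma_2&=\{w\in\Sigma_1\mid w_i>0\text{ for some }i\},\\
\Sigma_3&=\{w\not\le0\mid \text{for each }i,\ w_i>0\text{ or }w_i\le0\},\\
\Sigma_4&=\{w\not\le0\mid \text{for each }i,\ w_i>0,\ w_i<0\text{ or }w_i=0\},
\end{aligned}$$

so that $\Sigma_1\supset\Sigma_2\supset\Sigma_3\supset\Sigma_4$. Let

$$K=\{(M^\top v,-N^\top v)\mid v\in(0^+\mathcal P)^*\}=\{A^\top\mu\mid\mu\ge0\}.$$

We prove the following classification. The last column says what each condition means for the matrix of a classical LCP.

| Reformulation | Exact if and only if | LCP class |
|---|---|---|
| (2) with $\psi_3$, $\psi_5$ or $\psi_6$; (3) with $\psi_5$ | $K\cap\Sigma_1=\emptyset$ | $P$ |
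| BLP; (2) with $\psi_1$ | $K\cap\Sigma_2=\emptyset$ | row sufficient |
| (2) with $\psi_2$ or $\psi_4$ | $K\cap\Sigma_3=\emptyset$ | $P_0\cap Q_0$ |
| (3) with $\psi_4$ | $K\cap\Sigma_4=\emptyset$ | $P_0$ |

Each condition is strictly weaker than the one above it. The reformulations in the last two rows were analyzed in [18] under assumptions used for the BLP, but they are in fact exact on strictly larger classes than the BLP.

The third condition also has an intrinsic meaning: it holds if and only if $S(q)$ is nonempty and contractible for every feasible $q$. No smooth nondecreasing choice of $\psi$ in (2), separable or not, can weaken it. For earlier work on the topology of LCP solution sets, see [14].

For a single feasible $q$, we show that the conditions remain sufficient when $K$ is replaced by its subset

$$K(q)=\Big\{L^\top v\ \Big|\ \inf_{u\in\mathcal P+q}\langle v,u\rangle>0\Big\}.$$

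Every $w\in K(q)$ satisfies $\langle w,z\rangle>0$ on $X(q)$. Consequently,

$$X(q)\neq\emptyset,\quad w\in K(q)\quad\Longrightarrow\quad w\not\le0. \tag{4}$$

Section 2 treats the BLP, Section 3 problem (2), and Section 4 problem (3). Section 5 identifies the matrix classes. We write $\nabla_i\psi$ for the $i$th pair of $\nabla\psi$, $e$ for the vector of ones, and $B_T=\{z\ge0\mid\langle e,z\rangle\le T\}$.

## 2. The Bilinear Program

The BLP serves as our benchmark. The argument below is an adaptation of those in [4, 11].

**THEOREM 1** *If $K(q)\cap\Sigma_2=\emptyset$, then the BLP is exact at $q$. The BLP is exact if and only if $K\cap\Sigma_2=\emptyset$.*

**Proof:** A point $z\in X(q)$ is a KKT point if and only if there are $\mu,t\ge0$ with

$$w:=A^\top\mu=(y,x)-t,\qquad \langle t,z\rangle=0,\qquad\langle\mu,Az-g-Gq\rangle=0 .$$

Suppose that $\langle x,y\rangle>0$. For all $u\in\mathcal P+q$,

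$$\langle G^\top\mu,u\rangle\ge\langle\mu,g+Gq\rangle=\langle w,z\rangle=2\langle x,y\rangle>0,$$

so $w\in K(q)$. If $z_i>0$, then $w_i>0$, and this happens for some $i$. If exactly one entry of $z_i$ is positive, then $a_ib_i=0$. If $z_i=0$, then $w_i\le0$. Hence $w\in\Sigma_2$, which proves both sufficiency statements.

Conversely, let $w=L^\top v\in\Sigma_2$ with $v\in(0^+\mathcal P)^*$, and let $u$ minimize $\langle v,\cdot\rangle$ over $\mathcal P$. By linear programming duality, $v=G^\top\mu$ with $\mu\ge0$ and $\langle\mu,Gu-g\rangle=0$. Set

$$z=(b_+,a_+),\qquad t=(-w)_+,\qquad q=Lz-u.$$

Since $a_ib_i\ge0$ for all $i$, we have $\langle t,z\rangle=0$. Thus $z\in X(q)$ is a KKT point with $\langle x,y\rangle>0$. ■

## 3. Bound Constrained Reformulations

We shall refer to the following properties of a function $\psi$ on $\Re^{2n}_+$. Properties I, III and IV come from [18], where they are numbered differently.

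I. $\psi$ is continuously differentiable and nonnegative, and its zero set is $\Gamma$.

II. $\nabla\psi(z)\ge0$.

III. $\langle z,\nabla\psi(z)\rangle=c\,\psi(z)$ for a constant $c>0$.

IV. $\partial\psi/\partial x_i=0$ where $y_i=0$, and $\partial\psi/\partial y_i=0$ where $x_i=0$.

V. $\nabla_i\psi(z)>0$ if $z_i>0$, and $\nabla_i\psi(z)=0$ otherwise.

**LEMMA 1** *The functions $\psi_1,\dots,\psi_6$ satisfy I–IV. The functions $\psi_2$ and $\psi_4$ also satisfy V.*

**Proof:** For I, III and IV see [18, Lemma 1]. The other assertions are immediate for $\psi_1,\psi_2,\psi_3$. For the remaining functions they follow from the formulas below, which hold on all of $\Re^{2n}$. With $r_i=\|z_i\|$,

$$\nabla_i\psi_4=(x_i+y_i-r_i)\Big(1-\frac{x_i}{r_i},\,1-\frac{y_i}{r_i}\Big), \tag{5}$$

where the value is $0$ if $z_i=0$. With $\kappa=\alpha-1/\alpha$,

$$\nabla_i\psi_5=\begin{cases}
(y_i-x_i/\alpha,\ x_i-y_i/\alpha)& x_i\le\alpha y_i,\ y_i\le\alpha x_i,\\
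(0,\ \kappa y_i)& x_i\ge\alpha y_i,\ y_i\le\alpha x_i,\\
(\kappa x_i,\ 0)& x_i\le\alpha y_i,\ y_i\ge\alpha x_i,\\
(\alpha x_i-y_i,\ \alpha y_i-x_i)& x_i\ge\alpha y_i,\ y_i\ge\alpha x_i.
\end{cases}\tag{6}$$

The last region meets $\Re^2_+$ only at the origin. Finally, $\nabla_i\psi_6$ equals $(y_i-x_i/\alpha,\,x_i)$ if $x_i\le\alpha y_i$, and $(0,\alpha y_i)$ otherwise. ■

The next lemma applies to both (2) and (3). For (2) and $z\ge0$, put

$$W(z)=\{\nabla\psi(z)-t\mid t\ge0,\ \langle t,z\rangle=0\}.$$

For (3), put $W(z)=\{\nabla\psi(z)\}$. In either case, $z$ is a KKT point if and only if

$$A^\top(g+Gq-Az)_+\in W(z).$$

**LEMMA 2** *Let $z$ belong to the constraint set of (2) or (3), and let $\psi$ satisfy I and III on that set.*

*(i) If $z$ is a KKT point and $z\notin S(q)$, then $W(z)\cap K(q)\ne\emptyset$.*

*(ii) Suppose that $0\in\mathcal P$, $0\ne\mu\ge0$, $A^\top\mu\in W(z)$, and*

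$$Az+\mu-g=Az'+\eta,\qquad z'\ge0,\quad\eta\ge0,\quad\langle\eta,\mu\rangle=0. \tag{7}$$

*Then the reformulation is not exact.*

**Proof:** (i) Let $\mu=(g+Gq-Az)_+$ and $w=A^\top\mu\in W(z)$. Then $\langle w,z\rangle=c\psi(z)\ge0$. If $\mu=0$, this gives $\psi(z)=0$ and $z\in S(q)$. Hence $\mu\neq0$, and for all $u\in\mathcal P+q$,

$$\langle G^\top\mu,u\rangle\ge\langle\mu,g+Gq\rangle=\|\mu\|^2+\langle w,z\rangle>0 .$$

(ii) Take $q=Lz'$, so that $z'\in X(q)$. By (7), $(g+Gq-Az)_+=(\mu-\eta)_+=\mu$. Therefore $z$ is a KKT point, and it is infeasible for (1) because $\mu\ne0$. ■

Translating $\mathcal P$ changes neither $K$ nor exactness. We may therefore assume $0\in\mathcal P$ whenever part (ii) is needed.

**THEOREM 2** *Let $X(q)\ne\emptyset$ and let $\psi$ satisfy I–IV. Then (2) is exact at $q$ in each of the following cases:*

*(i) $K(q)\cap\Sigma_1=\emptyset$.*

*(ii) $\psi=\psi_1$ and $K(q)\cap\Sigma_2=\emptyset$.*

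*(iii) $\psi$ satisfies V and $K(q)\cap\Sigma_3=\emptyset$.*

**Proof:** Let $z\notin S(q)$ be a KKT point. Lemma 2 gives $w\in W(z)\cap K(q)$, and $w\not\le0$ by (4).

If $z_i>0$, then $w_i=\nabla_i\psi(z)\ge0$. By IV, $a_ib_i=0$ if exactly one entry of $z_i$ is positive, and $w_i\le0$ if $z_i=0$. So $w\in\Sigma_1$.

If $\psi=\psi_1$, then $w\not\le0$ forces $\langle x,y\rangle>0$. Hence $z_i>0$ and $w_i>0$ for some $i$, and $w\in\Sigma_2$.

If V holds, then $w_i>0$ when $z_i>0$, and $w_i\le0$ otherwise. So $w\in\Sigma_3$. ■

**Remark.** For $\psi_1,\dots,\psi_6$, this contains every case of [18, Theorem 2]. Indeed, if $w=L^\top v$, then $\langle a,b\rangle=-\langle MN^\top v,v\rangle$. Copositivity therefore gives $K\cap\Sigma_2=\emptyset$, and so does X-row-sufficiency. Strict copositivity gives $K\cap\Sigma_1=\emptyset$, and so do the inequalities $M^\top v\le0\le N^\top v$. If $0\in\mathcal P+q$, then $K(q)$ is empty. For $\psi_3$ and $\psi_6$, only this last case is obtained in [18].

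Our converse to case (iii) is topological. We first reduce matters to compact sets.

**LEMMA 3** *There is $\gamma>0$, depending only on $A$, with the following properties.*

*(i) If $z\ge0$ and $Az\ge h$, then some $z'$ satisfies $0\le z'\le z$, $Az'\ge h$ and $\langle e,z'\rangle\le\gamma\|h\|$.*

*(ii) If $T\ge\gamma\|g+Gq\|$, then $S(q)\cap B_T$ is a deformation retract of $S(q)$.*

**Proof:** (i) Write $z$ as a convex combination $z'$ of vertices of $\{\zeta\ge0\mid A\zeta\ge h\}$ plus a recession direction. That direction is nonnegative. Each vertex is the image of $h$ under one of finitely many linear maps determined by $A$, which gives $\gamma$.

(ii) For $z\in S(q)$, let $r(z)$ be the projection of $z$ onto $\{z'\in X(q)\cap B_T\mid z'\le z\}$. This polytope is nonempty by (i). By Hoffman's bound [12], it is Lipschitz continuous in $z$ for the Hausdorff distance, so $r$ is continuous. The map $r$ fixes $S(q)\cap B_T$. Since $0\le r(z)\le z$, the segment from $z$ to $r(z)$ stays in $S(q)$. ■

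**LEMMA 4** *Let $\psi$ satisfy I and II. If (2) is exact at $q$, then $S(q)$ is nonempty and contractible.*

**Proof:** Write $f=f_q$, $S=S(q)$ and $h=g+Gq$. Choose

$$T_0=\gamma\|h\|,\qquad \beta=1+\max_{B_{T_0}}f,\qquad T>\gamma\big(\|h\|+\sqrt{2\beta}\big).$$

We claim that every stationary point $z$ of $f$ on $B_T$ with $f(z)\le\beta$ lies in $S$. At such a point,

$$\nabla f(z)=t-\nu e,\quad t\ge0,\quad\nu\ge0,\quad \langle t,z\rangle=0,\quad \nu\,(T-\langle e,z\rangle)=0 .$$

Let $\mu=(h-Az)_+$, so that $\|\mu\|\le\sqrt{2\beta}$. Lemma 3(i) gives $z'$ with $0\le z'\le z$, $Az'\ge h-\mu$ and $\langle e,z'\rangle<T$. The penalty term of $f$ is convex and is no larger at $z'$ than at $z$. Together with II, this yields

$$0\ge\langle\nabla f(z),z'-z\rangle=\langle t,z'\rangle+\nu\,(T-\langle e,z'\rangle).$$

Hence $\nu=0$, so $z$ is a KKT point of (2), and the claim follows. Applied to a minimizer of $f$ on $B_T$, the claim shows that $S\cap B_T\ne\emptyset$.

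The set $S\cap B_T$ is a finite union of polytopes, and is therefore a retract of one of its neighborhoods. Fix $\varepsilon\in(0,1)$ such that this neighborhood contains $V=\{z\in B_T\mid f(z)\le\varepsilon\}$.

Let $\Pi$ be the projection onto $B_T$, and put $d(z)=\Pi(z-\nabla f(z))-z$ for $z\in B_T$. The map $d$ is continuous, vanishes exactly at the stationary points, and satisfies $\langle\nabla f(z),d(z)\rangle\le-\|d(z)\|^2$. By the claim and compactness, $\|d(z)\|\ge\delta>0$ wherever $\varepsilon/2\le f(z)\le\beta$. Uniform continuity of $\nabla f$ provides $s\in(0,1]$ with $s\delta^2\le\varepsilon$ and

$$f(z+sd(z))\le f(z)-s\|d(z)\|^2+s\delta^2/2\qquad\text{for all }z\in B_T .$$

Thus the map $z\mapsto z+sd(z)$ lowers $f$ by at least $s\delta^2/2$ wherever $\varepsilon/2\le f\le\beta$. It also maps $V$ into itself and fixes $S\cap B_T$. Some iterate of it consequently maps $B_{T_0}$ into $V$.

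Composing with the neighborhood retraction, we get a continuous map $B_{T_0}\to S$ that fixes $S\cap B_{T_0}$. The inclusion $S\cap B_{T_0}\to S$ thus factors through a convex set, and is null-homotopic. By Lemma 3(ii), $S$ is contractible. ■

We shall use the Vietoris-Begle theorem [19, Section 6.9] in the following form. A continuous surjection between compact polyhedra, whose fibers are contractible compact polyhedra, induces an isomorphism in cohomology. Here a compact polyhedron means a finite union of polytopes.

**THEOREM 3** *The following statements are equivalent:*

*(i) $K\cap\Sigma_3=\emptyset$.*

*(ii) Problem (2) is exact with $\psi=\psi_2$.*

*(iii) Problem (2) is exact with $\psi=\psi_4$.*

*(iv) Problem (2) is exact for some $\psi$ satisfying I and II.*

*(v) $S(q)$ is nonempty and contractible whenever $X(q)\ne\emptyset$.*

**Proof:** By Lemma 1 and Theorem 2, (i) implies both (ii) and (iii), and each of these implies (iv). By Lemma 4, (iv) implies (v).

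Assume (v), and suppose that $w=L^\top v\in\Sigma_3$ with $v\in(0^+\mathcal P)^*$. The set $I=\{i\mid w_i>0\}$ is nonempty. Consider the simplex

$$\Delta=\{\zeta\in\Re^{2n}_+\mid \zeta_i=0\text{ for }i\notin I,\ \langle w,\zeta\rangle=1\},$$

and let $C=\Delta\cap\Gamma$. The map $(x,y)\mapsto(a_ix_i-b_iy_i)_{i\in I}$ is a homeomorphism of $C$ onto the unit sphere of the 1-norm in $\Re^{|I|}$.

Let $u$ minimize $\langle v,\cdot\rangle$ over $\mathcal P$, and put $q(\zeta)=L\zeta-u$ for $\zeta\in\Delta$. Then $\zeta\in X(q(\zeta))$. If $z\in S(q(\zeta))$, then $L(z-\zeta)+u\in\mathcal P$. Using also $w_i\le0$ for $i\notin I$, we obtain

$$\sum_{i\in I}\langle w_i,z_i\rangle\ \ge\ \langle w,z\rangle\ \ge\ \langle w,\zeta\rangle=1. \tag{8}$$

Take $T$ so large that $\Delta\subset B_T$ and $T\ge\gamma\|g+Gq(\zeta)\|$ on $\Delta$. The set

$$E=\{(\zeta,z)\mid\zeta\in\Delta,\ z\in S(q(\zeta))\cap B_T\}$$

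is a finite union of polytopes. By (v) and Lemma 3(ii), its projection to $\Delta$ is surjective with contractible fibers. So $E$ has the cohomology of a point.

Define a map $E\to C$ by setting the pairs of $z$ outside $I$ to zero and dividing the result by the left side of (8). This map is continuous. Preceded by the map $C\to E$, $\zeta\mapsto(\zeta,\zeta)$, it gives the identity of $C$. This is impossible, since a sphere of any dimension, including zero, has nontrivial reduced cohomology. Hence (i) holds. ■

Theorem 2(iii) and Lemma 4 also strengthen the existence result [18, Corollary 1].

**COROLLARY 1** *If $X(q)\ne\emptyset$ and $K(q)\cap\Sigma_3=\emptyset$, then $S(q)$ is nonempty and contractible.*

For the other four functions we construct a bad KKT point directly. The difficulty is to make the translate feasible. We achieve this by reading $q$ from the multipliers of an auxiliary problem.

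**THEOREM 4** *Problem (2) with $\psi_1$ is exact if and only if $K\cap\Sigma_2=\emptyset$. With any one of $\psi_3,\psi_5,\psi_6$, it is exact if and only if $K\cap\Sigma_1=\emptyset$.*

**Proof:** Sufficiency follows from Theorem 2. For necessity, assume $0\in\mathcal P$, let $\Sigma$ be the relevant set, and suppose that $K\cap\Sigma\neq\emptyset$. Choose $w^0=A^\top\mu^0\in\Sigma$, with $\mu^0\ge0$, for which $I=\{i\mid w_i^0\ge0\}$ has the largest cardinality. The polyhedron

$$\Omega=\{\mu\ge0\mid A^\top\mu\ge w^0,\ (A^\top\mu)_i\le0\text{ for }i\notin I\} \tag{9}$$

contains $\mu^0$. Every $w\in A^\top\Omega$ lies in $K\cap\Sigma$. By maximality of $I$, such a vector has $w_i\ne0$ for $i\notin I$.

Define

$$\theta(w)=\begin{cases}
\frac32\big(\sum_{i\in I}a_ib_i\big)^{2/3}&\text{for }\psi_1,\\[2pt]
\sum_{i\in I}a_ib_i&\text{for }\psi_3,\\[2pt]
\frac1{2\kappa}\sum_{i\in I}(a_i^2+2\alpha a_ib_i+b_i^2)&\text{for }\psi_5,\\[2pt]
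\sum_{i\in I}\big(a_ib_i+\frac1{2\alpha}b_i^2\big)&\text{for }\psi_6.
\end{cases}$$

In the first case the sum is at least $\sum_{i\in I}a_i^0b_i^0>0$ on $A^\top\Omega$. In all cases, therefore, $\theta$ is smooth near $A^\top\Omega$, and both $\theta$ and $\nabla\theta$ are nonnegative on that set. The function

$$F(\mu)=\theta(A^\top\mu)+\tfrac12\|\mu\|^2-\langle g,\mu\rangle \tag{10}$$

is coercive on $\Omega$. Let $\mu$ be a minimizer and put $w=A^\top\mu$. The constraints are linear, so there are multipliers $z',\eta,d\ge0$ with

$$A(\nabla\theta(w)+d)+\mu-g=Az'+\eta,\quad \langle\eta,\mu\rangle=0,\quad \langle d,w\rangle=0,\quad d_i=0\ (i\in I). \tag{11}$$

Set $z=\nabla\theta(w)+d\ge0$. Then (7) holds, and $\mu\neq0$ because $w\ne0$. By Lemma 2(ii), it remains to show that $w\in W(z)$.

For $i\notin I$ we have $z_i=d_i$, $0\neq w_i\le0$ and $\langle z_i,w_i\rangle=0$. Hence $x_iy_i=0$. By II and IV, the pair $t_i=\nabla_i\psi(z)-w_i$ is nonnegative and orthogonal to $z_i$.

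For $i\in I$, the pair $z_i$ is, in the four respective cases,

$$\frac{(b_i,a_i)}{\tau},\qquad (b_i,a_i),\qquad \frac{(a_i+\alpha b_i,\ \alpha a_i+b_i)}{\kappa},\qquad (b_i,\ a_i+b_i/\alpha).$$

In the first case $\tau=(\sum_{j\in I}a_jb_j)^{1/3}$, which equals $\langle x,y\rangle$. Substitution in the gradient formulas gives $\nabla_i\psi(z)=w_i$ in each case. Thus $w\in W(z)$. ■

## 4. Unconstrained Reformulations

The functions $\psi_4$ and $\psi_5$ satisfy I and III on all of $\Re^{2n}$ [18, Lemma 2]. Removing the bounds leaves the condition for $\psi_5$ unchanged, but weakens the condition for $\psi_4$.

**THEOREM 5** *Let $(\psi,\Sigma)$ be either $(\psi_5,\Sigma_1)$ or $(\psi_4,\Sigma_4)$. If $X(q)\ne\emptyset$ and $K(q)\cap\Sigma=\emptyset$, then (3) is exact at $q$. Problem (3) is exact if and only if $K\cap\Sigma=\emptyset$.*

**Proof:** By (6), the two entries of $\nabla_i\psi_5$ have a nonnegative product. By (5), $\nabla_i\psi_4$ is positive in the interior of $\Re^2_+$, zero on its boundary, and negative outside it. Sufficiency now follows from Lemma 2(i) and (4).

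For necessity, assume $0\in\mathcal P$ and $K\cap\Sigma\ne\emptyset$.

*The function $\psi_5$.* Repeat the construction of Theorem 4, adding to $\theta$ the nonnegative term

$$\frac1{2(\alpha^2-1)}\sum_{i\notin I}(\alpha a_i^2+2a_ib_i+\alpha b_i^2).$$

We again obtain (11), and we set $z=\nabla\theta(w)+d$. For $i\in I$, $\nabla_i\psi_5(z)=w_i$ as before.

Let $i\notin I$. If $d_i=0$, then $\alpha x_i-y_i=a_i\le0$ and $\alpha y_i-x_i=b_i\le0$, so the last line of (6) gives $\nabla_i\psi_5(z)=w_i$. If $d_i\neq0$, then by symmetry we may assume that $d_i=(\delta,0)$ with $\delta>0$, and $a_i=0>b_i$. In that case

$$y_i=b_i/\kappa,\qquad x_i-\alpha y_i=\delta-b_i>0,\qquad y_i-\alpha x_i=-\alpha\delta<0,$$

and the second line of (6) gives the same conclusion. So Lemma 2(ii) applies.

*The function $\psi_4$.* Choose $w^0=A^\top\mu^0\in\Sigma_4$, with $\mu^0\ge0$, for which $I=\{i\mid w_i^0>0\}$ has the largest cardinality. Define $\Omega$ and $F$ by (9) and (10), now with

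$$\theta(w)=\tfrac12\sum_{i=1}^n\sigma(w_i)^2,\qquad \sigma(w_i)=a_i+b_i+\sqrt{2a_ib_i}.$$

The function $F$ is continuous and coercive on $\Omega$. Let $\mu$ be a minimizer and put $w=A^\top\mu$. Since $\theta$ is not smooth, we obtain (7) in four steps.

*Step 1: $w\in\Sigma_4$.* Otherwise some pair has exactly one zero entry, say $a_i=0>b_i$. Since $w_i^0\le w_i$ and $w^0\in\Sigma_4$, we have $w_i^0<0$. Along the segment $\mu+s(\mu^0-\mu)$ in $\Omega$, the $i$th term of $\theta$ changes by

$$b_i\sqrt{2a_i^0b_i}\,\sqrt s+O(s)\qquad (s\downarrow0),$$

and the leading coefficient is negative. The same is true for every pair with exactly one zero entry. All other terms of $F$ change by $O(s)$. This contradicts minimality.

*Step 2: a point with gradient $w$.* Let $D=\{i\mid w_i=0\}$. Put $\bar z_i=0$ for $i\in D$. For $i\notin D$, put

$$\bar z_i=\nabla(\tfrac12\sigma^2)(w_i)=\frac{\sigma_i}{s_i}\,(s_i+b_i,\ s_i+a_i),\qquad s_i=\sqrt{2a_ib_i},\quad\sigma_i=\sigma(w_i).$$

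Here $\sigma_i\ne0$, because $|a_i+b_i|>s_i$. From $(s_i+a_i)^2+(s_i+b_i)^2=\sigma_i^2$ we get

$$\|\bar z_i\|=\sigma_i^2/s_i,\qquad \bar x_i+\bar y_i-\|\bar z_i\|=\sigma_i.$$

Formula (5) then yields $\nabla\psi_4(\bar z)=w$.

Let $h=A\bar z+\mu-g$, and consider the polyhedral cone

$$\Lambda=\{\lambda\in\Re^k\mid A^\top\lambda\ge0,\ \ \lambda_j\ge0\text{ whenever }\mu_j=0\}.$$

If $\lambda\in\Lambda$ and $A^\top\lambda$ vanishes on the pairs in $D$, then $\mu+s\lambda\in\Omega$ for small $s>0$. Differentiating $F$ along this ray gives

$$\lambda\in\Lambda,\quad (A^\top\lambda)_i=0\ \text{ for all }i\in D\quad\Longrightarrow\quad\langle h,\lambda\rangle\ge0. \tag{12}$$

*Step 3: the pairs in $D$.* For $d\in\Gamma$ with $d_i=0$ outside $D$, let $\Lambda_d=\{\lambda\in\Lambda\mid\langle Ad,\lambda\rangle=0\}$. Call $d$ admissible if $(A^\top\lambda)_i=0$ whenever $\lambda\in\Lambda_d$ and $d_i\ne0$. The zero vector is admissible. Fix an admissible $d$ with as many nonzero pairs as possible.

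The set $A^\top\Lambda_d$ is a convex cone of nonnegative vectors. It therefore has an element $\hat w=A^\top\hat\lambda$, with $\hat\lambda\in\Lambda_d$, whose support contains the supports of all the others.

Suppose that exactly one entry of $\hat w_i$ is positive for some $i\in D$. Then $d_i=0$, and the other entry of the $i$th pair vanishes throughout $A^\top\Lambda_d$. Inserting a $1$ into $d$ at the position of the positive entry gives an admissible vector with more nonzero pairs, a contradiction.

So each $\hat w_i$ with $i\in D$ is positive or zero. If one were positive, then for small $s>0$ the vector $w+s\hat w=A^\top(\mu+s\hat\lambda)$ would lie in $K\cap\Sigma_4$ and have more than $|I|$ positive pairs. Hence $\hat w_i=0$ for all $i\in D$. By (12), $\langle h,\lambda\rangle\ge0$ on $\Lambda_d$.

*Step 4: conclusion.* Each of the finitely many generators $\lambda$ of $\Lambda$ either lies in $\Lambda_d$ or satisfies $\langle Ad,\lambda\rangle>0$. For large $T$, therefore, $\langle h+TAd,\lambda\rangle\ge0$ on all of $\Lambda$. By Farkas' lemma, (7) holds with $z=\bar z+Td$. Since $d\in\Gamma$ is supported on $D$, we still have $\nabla\psi_4(z)=w\neq0$. Lemma 2(ii) completes the proof. ■

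By the Remark in Section 3, Theorem 5 contains [18, Theorem 3] for $\psi_4$ and $\psi_5$.

## 5. The Linear Complementarity Problem

Let $Q$ be an $n\times n$ matrix. Take $Lz=y-Qx$ and $\mathcal P=\{0\}$, so that (1) is the LCP with data $(q,Q)$. Then $K$ is the subspace $\{(-Q^\top b,b)\mid b\in\Re^n\}$.

We use the following standard definitions and facts; see [3].

- $Q$ is a $P$-matrix ($P_0$-matrix) if its principal minors are positive (nonnegative).
- $Q$ is a $P$-matrix if and only if no $\xi\ne0$ satisfies $\xi_i(Q\xi)_i\le0$ for all $i$.
- Adding a positive diagonal matrix to a $P_0$-matrix gives a $P$-matrix.
- $Q$ is row sufficient if $b_i(Q^\top b)_i\le0$ for all $i$ implies that all these products vanish.
- $Q$ is a $Q_0$-matrix if every feasible LCP with this matrix is solvable.

The class $P_0\cap Q_0$ was characterized in a different way by Aganagić and Cottle [1].

**THEOREM 6** *For $j=1,2,3,4$, the condition $K\cap\Sigma_j=\emptyset$ holds if and only if $Q$ is, respectively, a $P$-matrix, row sufficient, in $P_0\cap Q_0$, and a $P_0$-matrix.*

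**Proof:** Since $K=-K$, the cases $j=1,2$ follow from the facts above.

Next, $K$ meets $\Sigma_4$ if and only if $Q^\top+D$ is singular for some positive diagonal matrix $D$. This cannot happen if $Q\in P_0$. If $Q$ has a negative principal minor, then $\det(Q^\top+D)<0$ when $D$ is suitably small on the indices of that minor and large elsewhere. The determinant is positive for large multiples of the identity, so it vanishes for some $D$. This settles $j=4$.

If $K\cap\Sigma_3=\emptyset$, then $Q\in P_0$ because $\Sigma_4\subset\Sigma_3$, and $Q\in Q_0$ by Theorem 3.

Conversely, let $Q\in P_0\cap Q_0$, suppose that $w\in K\cap\Sigma_3$, and put $I=\{i\mid w_i>0\}$. For $J\subset I$ define

$$U_i^J=\begin{cases}\{\rho\in\Re^2\mid\langle w_i,\rho\rangle\ge0\}&i\in J,\\ \Re^2_+&i\notin J.\end{cases}$$

Let $U^J=\{z\mid z_i\in U_i^J\text{ for all }i\}$ and $\Gamma^J=\{z\mid z_i\in\partial U_i^J\text{ for all }i\}$, where $\partial$ denotes the boundary. We shall prove that

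$$L(U^J)=L(\Gamma^J)\qquad\text{for all }J\subset I. \tag{13}$$

For $J=I$ this is a contradiction. Indeed, $\langle w,z\rangle=\langle b,Lz\rangle$ is nonpositive on $\Gamma^I$, but takes positive values on $U^I$.

For $J=\emptyset$, (13) is the $Q_0$ property. Assume (13) for $J$. Let $j\in I\setminus J$, $J'=J\cup\{j\}$ and $H=U_j^{J'}$, and put

$$Z=\{z\mid z_i\in\partial U_i^J\text{ for all }i\ne j\}.$$

Each $\partial U_i^J$ consists of the origin and two open rays. Hence $Z$ is a finite union of relatively open polyhedral cones, which we call cells. Call $q$ *generic* if it lies in none of the subspaces $L(\operatorname{span}C)$, with $C$ a cell, that are different from $\Re^n$.

The set $L(U^{J'})$ is convex with nonempty interior, and its subset $L(\Gamma^{J'})$ is closed. It therefore suffices to show that each generic $q\in L(U^{J'})$ lies in $L(\Gamma^{J'})$. Fix such a $q$, and let

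$$R=\{z_j\mid z\in Z,\ Lz=q\}\subset\Re^2.$$

This set is a finite union of polyhedra, and so it is closed. We must show that it meets $\partial H$. We use two properties of $R$.

*(a) Any two points of $R$ are comparable in the componentwise order.*

Let $z\in Z$ satisfy $Lz=q$, and let $C$ be its cell. By genericity, $L$ maps $\operatorname{span}C$ onto $\Re^n$. Small perturbations of this restriction have uniformly bounded right inverses, and $C$ is open in its span. So for small $\varepsilon>0$ there is $z^\varepsilon\in C$ with

$$y^\varepsilon-Qx^\varepsilon-\varepsilon x^\varepsilon=q,\qquad z^\varepsilon\to z\ \text{ as }\varepsilon\downarrow0.$$

Apply this to two points whose $j$th pairs are incomparable, and let $(\xi,\omega)$ be the difference of the perturbed points. Then $\omega=Q\xi+\varepsilon\xi$, and $\xi_j\omega_j<0$ for small $\varepsilon$. For $i\ne j$ we have $\xi_i\omega_i\le0$, because $\partial U_i^J$ is either $\partial\Re^2_+$ or a line of negative slope. This is impossible for the $P$-matrix $Q+\varepsilon\,\mathrm{Id}$.

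*(b) If $Lz=q$, $z_i\in U_i^J$ for all $i\ne j$, and $l\in\Re^2$ satisfies $l\le z_j$, then $R$ meets $l+\partial\Re^2_+$.*

To see this, subtract $l$ from the $j$th pair of $z$, apply (13) for $J$, and add $l$ back.

Now take $z\in U^{J'}$ with $Lz=q$. By (b) with $l=z_j$, there is $\rho^0\in R\cap H$. Since $w_j>0$, the set $\{\rho\in R\cap H\mid\rho\le\rho^0\}$ is compact. Let $\rho$ minimize the sum of the two coordinates on it.

Suppose that $\rho$ is interior to $H$. Then $l=\rho-(\delta,\delta)\in H$ for some $\delta>0$. By (b), there is $\rho'\in R\cap(l+\partial\Re^2_+)$, and $\rho'\in H$. One coordinate of $\rho'$ is smaller than the corresponding coordinate of $\rho$. By (a), $\rho'\le\rho$, which contradicts the choice of $\rho$. Hence $\rho\in\partial H$, and the induction is complete. ■

For the BLP, Theorems 1 and 6 recover the theorem of [4]. That the $P$, row sufficiency and $P_0$ properties are *sufficient* is known for closely related merit functions; see [6, 13], [8, 10] and [5, 7], respectively.

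The four classes are distinct. The zero matrix is row sufficient but is not a $P$-matrix. Now consider the $P_0$-matrices

$$Q_-=\begin{pmatrix}0&-1\\0&0\end{pmatrix},\qquad Q_+=\begin{pmatrix}0&1\\0&0\end{pmatrix}.$$

For $Q_-$, the elements of $K$ have pairs $w_1=(0,b_1)$ and $w_2=(b_1,b_2)$. None of them lies in $\Sigma_3$, while $b=(1,1)$ gives an element of $\Sigma_2$. Thus (2) with $\psi_2$ or $\psi_4$ is exact. In contrast, for $q=(1,1)$ the BLP has the KKT point $x=(1,1)$, $y=(0,1)$, which is not a solution.

For $Q_+$, the vector $b=(-1,1)$ gives an element of $K\cap\Sigma_3$. Here (3) with $\psi_4$ is exact, but (2) is not exact for any $\psi$ satisfying I and II.

## 6. Concluding Remarks

Exactness of each reformulation in [18] is decided by the sign patterns that occur in the cone $K$. In particular, it does not depend on $\alpha$, on the inequalities chosen to represent $\mathcal P$, or on a positive weight placed on the penalty term. Among continuously differentiable nondecreasing complementarity functions, $\psi_2$ and $\psi_4$ make (2) exact on the largest possible class of problems.

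The necessity statements concern the whole family of feasible translates of $\mathcal P$. For one fixed $q$, the conditions on $K(q)$ are sufficient, and we do not claim that they are necessary.
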